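# A short convergence proof for cost approximation algorithms with nonmonotone line searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patriksson's nonmonotone cost approximation algorithm minimizes the sum of a smooth function and a proper, lower semicontinuous convex function. It mixes nonmonotone line searches with short unit steps that are subject to no sufficient decrease test. Suppose that the gradient is Lipschitz continuous, the initial level set is bounded, and the cost approximating mappings are uniformly strongly monotone and Lipschitz continuous. We give a short, self-contained proof of his theorem for infinite runs: the iterates are bounded, their accumulation points are stationary and are not local maximizers, and they converge if the stationary points are finite in number. The usual induction through the memory of the line search is replaced by an estimate at one index, where a geometrically weighted norm of the search direction is largest. The proof needs neither of the two additional regularity assumptions originally placed on the convex term, and it shows that the search directions are square summable.

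**Key Words.** Cost approximation, nonmonotone line search, nondifferentiable optimization, global convergence

**Abbreviated Title.** A short proof for nonmonotone cost approximation

## 1 Introduction

Let $u:\Re^n\to\Re\cup\{+\infty\}$ be a proper, convex and lower semicontinuous (l.s.c.) function, and suppose that $f:\Re^n\to\Re\cup\{+\infty\}$ is of class $C^1$ on an open set containing $\operatorname{dom}u$. We study the problem

[NDP]
$$\min_{x\in\Re^n}\ T(x)=f(x)+u(x),$$

and write $\Omega$ for its set of *stationary points*, the solutions $x^*\in\operatorname{dom}u$ of

[GE]
$$0\in\nabla f(x^*)+\partial u(x^*).$$

Grippo *et al.* [GLL86] proposed a line search that compares a trial value with the largest of several earlier objective values. In [GLL91] they added untested unit steps, safeguarded by occasional returns to an earlier iterate. Patriksson [Pat98a] combined this scheme with the *cost approximation* (CA) directions for [NDP]. His main result, [Pat98a, Thm. 4.1], is the subject of this paper.

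The difficulty is to show that the whole sequence of steps tends to zero. The proof in [Pat98a] imports two lemmas from [GLL91] and then works backwards from the indices at which the maxima are attained. It carries two limits through an induction by means of the uniform continuity of $T$. A limit argument for directional derivatives follows, and the statement on local maximizers is referred to [GLL91]. The same induction remains in use in recent analyses of the rule of [GLL86]; see [KaM22], [QTPQ25, Prop. 1], [LMS26, Le. 3.7] and [JiW27, Prop. 4.1].

Two quantitative techniques are also known for methods in which every iterate passes the line search test. The first is due to Dai [Dai02] and was extended to forward–backward splitting in [AzB23]. It rests on an additional estimate, which limits the growth of the stationarity residual from one iteration to the next.

The second technique is the closest to ours. It uses the fact that a step can raise $T$ by at most a multiple of its squared length; see [QTPQ25, Le. 4 and Prop. 3] and [LMS26, Le. 3.9]. Jia and Wang [JiW27] use this fact to dispense with the continuity of the nonsmooth term. In their Proposition 5.1 they bound each squared step by the decrease of the maximum over one memory window, which is the counterpart of our estimate (4.3) when there are no untested steps. They derive it from a recursion that applies the line search test at every index of the window. Since their gradient is only locally Lipschitz continuous, they first carry out the induction described above.

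We use the same bound on the increase of $T$, but apply the line search test at no more than *one* index in a window. This index maximizes a geometrically weighted norm of the direction, so the steps after it are too short to undo more than half of the decrease that the test guarantees. It is irrelevant whether those steps were tested. This removes both the induction and the recursion, and no comparison of successive subproblems is needed. Furthermore, a single sequence of maxima, indexed by the iteration counter, replaces the nested index sequences of [GLL91, Pat98a] and serves for all three parts of the theorem. Selecting a largest weighted term is an old device, familiar from the maximal term of a power series; we have not seen it used for the present purpose.

Section 2 contains the standard estimates for a CA direction, and Section 3 describes the algorithm. The theorem is proved in Section 4. Sections 5 and 6 treat the variants considered in [Pat98a].

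## 2 The cost approximation subproblem

At a point $x^t\in\operatorname{dom}u$, a CA algorithm selects a mapping $\Phi^t:\operatorname{dom}u\to\Re^n$ and computes $y^t$ such that

[GE$_{\Phi^t}$]
$$\xi^t:=\Phi^t(x^t)-\Phi^t(y^t)-\nabla f(x^t)\in\partial u(y^t).$$

The search direction is $d^t=y^t-x^t$. If $d^t=0$, the inclusion says that $x^t\in\Omega$. The following conditions are in force throughout; $x^0\in\operatorname{dom}u$ is the starting point.

**Assumption 2.1.**

(1) $\nabla f$ has a Lipschitz constant $L>0$ on $\operatorname{dom}u$.

(2) The set $S=\{x\mid T(x)\le T(x^0)\}$ is bounded.

(3) There are constants $m_\Phi,M_\Phi>0$ such that, for all $t$ and all $x,y\in\operatorname{dom}u$,
$$[\Phi^t(x)-\Phi^t(y)]^{\mathrm T}(x-y)\ge m_\Phi\|x-y\|^2,\qquad \|\Phi^t(x)-\Phi^t(y)\|\le M_\Phi\|x-y\|.$$

These are parts (3)–(5) of [Pat98a, Assumption 2.1]. The last condition is stated there through the lower and upper limits of the individual moduli, which is equivalent because each modulus is positive and finite. We do not assume the other two parts, namely that $u'(x;\cdot)$ is l.s.c. and that $u$ is continuous on its domain.

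The subproblem has exactly one solution. Indeed, extend $\Phi^t$ by continuity to the closure of $\operatorname{dom}u$. The solutions are then the fixed points of $y\mapsto\operatorname{prox}_{\lambda u}(y-\lambda[\Phi^t(y)-\Phi^t(x^t)+\nabla f(x^t)])$, which is a contraction of that closure for $0<\lambda<2m_\Phi/M_\Phi^2$.

Since $\operatorname{dom}u$ is convex, integration of $\nabla f$ along a segment gives
$$|f(z)-f(x)-\nabla f(x)^{\mathrm T}(z-x)|\le\tfrac L2\|z-x\|^2,\qquad x,z\in\operatorname{dom}u.\tag{2.1}$$

**Proposition 2.1.** *The function $T$ is l.s.c. and bounded below on $\Re^n$.*

**Proof** At a point of $\operatorname{dom}u$, $f$ is continuous and $u$ is l.s.c. If $z\to x\notin\operatorname{dom}u$, then $u(z)\to+\infty$. By (2.1), $f$ is bounded on bounded subsets of $\operatorname{dom}u$, so $T(z)\to+\infty$ as well. Thus $T$ is l.s.c., and it attains its minimum on the compact set $S$. □

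Fix $\alpha,\beta\in(0,1)$, and put
$$q_t=[\Phi^t(y^t)-\Phi^t(x^t)]^{\mathrm T}d^t\ge m_\Phi\|d^t\|^2.$$
Given a *reference value* $W$, the line search returns the first number $l_t$ among $l=1,\beta,\beta^2,\dots$ for which
$$T(x^t+ld^t)\le W-\alpha lq_t.\tag{2.2}$$

The next estimates are standard for CA methods (cf. [Pat98b] and [Pat98a, Prop. 2.2]). Patriksson himself remarks, after his main theorem, that the lower bound on $l_t$ can replace his argument with directional derivatives.

**Proposition 2.2** (One-step estimates). *Let $\sigma=\alpha m_\Phi\min\{1,\,2\beta(1-\alpha)m_\Phi/L\}$.*

(a) *$T(x^t+ld^t)\le T(x^t)+\frac L2\|d^t\|^2$ for all $l\in[0,1]$.*

(b) *If $W\ge T(x^t)$, then the line search is finite, and $T(x^t+l_td^t)\le W-\sigma\|d^t\|^2$.*

**Proof** For $l\in[0,1]$, convexity and $\xi^t\in\partial u(y^t)$ give
$$u(x^t+ld^t)-u(x^t)\le l[u(y^t)-u(x^t)]\le l(\xi^t)^{\mathrm T}d^t=-lq_t-l\nabla f(x^t)^{\mathrm T}d^t.$$
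Together with (2.1), this yields
$$T(x^t+ld^t)\le T(x^t)-lq_t+\tfrac L2l^2\|d^t\|^2,\tag{2.3}$$
and (a) follows. If $W\ge T(x^t)$, then (2.3) implies (2.2) for every $l\in(0,1]$ with $l\le2(1-\alpha)m_\Phi/L$. Hence $l_t\ge\min\{1,2\beta(1-\alpha)m_\Phi/L\}$, and (2.2) gives (b). □

## 3 The nonmonotone CA algorithm

Fix integers $M\ge0$ and $N\ge1$. The algorithm keeps a list of objective values. To *record* $x^t$ means to set $\ell=t$, append $T(x^t)$ to the list, and choose any $W$ with
$$T(x^t)\le W\le\text{the largest of the last $M+1$ entries of the list}.\tag{3.1}$$
While the list is shorter than $M+1$, all of its entries are used. Every update allowed by [Pat98a, Assumption 3.1] satisfies (3.1). Table 3.1 is the algorithm of [Pat98a], with the branches for control points and standard points merged.

**Table 3.1: The nonmonotone CA algorithm**

---

**0** (*Initialization*): Take $x^0\in\operatorname{dom}u$, $\Delta=\Delta_0>0$ and $\gamma\in(0,1)$. Set $t=0$ and record $x^0$.

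**1** (*Direction*): Compute $y^t$ and $d^t$ from [GE$_{\Phi^t}$]. Stop if $d^t=0$.

**2** (*Control*): If $t=\ell+N$ or $\|d^t\|>\Delta$, compare $T(x^t)$ with $W$:

- if $T(x^t)<W$, record $x^t$;
- otherwise reset $t:=\ell$, restoring $x^\ell$, $\Phi^\ell$, $y^\ell$ and $d^\ell$, and go to Step 4.

**3** (*Free step*): If $\|d^t\|\le\Delta$, set $l_t=1$, $x^{t+1}=x^t+d^t$, $\Delta:=\gamma\Delta$ and $t:=t+1$, and go to Step 1.

**4** (*Line search*): Find $l_t$ from (2.2). Set $x^{t+1}=x^t+l_td^t$ and $t:=t+1$, record the new point, and go to Step 1.

---

Step 4 is always entered with $t=\ell$. Hence $W\ge T(x^t)$ there, and Proposition 2.2.b applies.

Step 2 keeps $t-\ell\le N$, and a pass that does not increase $\ell$ increases $t-\ell$ by one. So $\ell\to\infty$ unless the algorithm stops at a point of $\Omega$, a case which we leave aside. The points $x^0,\dots,x^\ell$ are never overwritten. The run therefore defines an infinite sequence with
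$$x^{t+1}=x^t+l_td^t\in\operatorname{dom}u,\qquad 0<l_t\le1,\qquad d^t\ne0.$$
The points discarded by resets are considered at the end of Section 4.

Let $\mathcal R$ be the set of indices of recorded points. It contains $0$, and its consecutive elements differ by at most $N$. Let $\mathcal F$ be the set of indices $t$ for which $x^{t+1}$ comes from a free step. If $t\notin\mathcal F$, then $t+1\in\mathcal R$. Every free step multiplies $\Delta$ by $\gamma$, so
$$\sum_{t\in\mathcal F}\|d^t\|\le D:=\frac{\Delta_0}{1-\gamma}.\tag{3.2}$$

## 4 Convergence results

Put $Q=(M+1)N$ and
$$H_t=\max\{\,T(x^s)\mid s\in\mathcal R,\ t-Q<s\le t\,\},\qquad t\ge0.$$
The set is nonempty because $Q\ge N$. For each $t$, choose $r(t)\in\mathcal R$ with
$$t<r(t)\le t+Q,\qquad T(x^{r(t)})=H_{t+Q}.\tag{4.1}$$

**Lemma 4.1.**

(a) *If $t\notin\mathcal F$, then $T(x^{t+1})\le H_t-\sigma\|d^t\|^2$.*

(b) *The sequence $\{H_t\}$ is non-increasing, with a finite limit $H^*$, and $H_t>H^*$ for all $t$.*

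(c) *The iterates lie within distance $D$ of $S$.*

**Proof** Let $t+1\in\mathcal R$, and let $W$ be the reference value just before $x^{t+1}$ is first recorded. The entries that bound $W$ in (3.1) come from among the last $M+1$ indices of $\mathcal R$ preceding $t+1$, even if a point has been recorded twice. These indices are at least $t+1-Q$, so $W\le H_t$.

If $t\notin\mathcal F$, Proposition 2.2.b now gives (a). If $t\in\mathcal F$, then $x^{t+1}$ was recorded in Step 2, so $T(x^{t+1})<W$. In both cases,
$$T(x^{t+1})<H_t\qquad\text{whenever }t+1\in\mathcal R.$$
It follows that $H_{t+1}\le H_t$ for all $t$, and that $H_{t+Q}=T(x^{r(t)})<H_{r(t)-1}\le H_t$. As $T$ is bounded below, (b) holds.

Since $H_0=T(x^0)$, all recorded points lie in $S$. Any other iterate is reached from a recorded point by free steps alone, so (3.2) gives (c). □

The next lemma takes the place of the induction.

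**Lemma 4.2.** $\sum_{t=0}^\infty\|d^t\|^2<\infty$.

**Proof** Let $K=1+L/\sigma$. Fix $t$, write $r=r(t)$, and choose $s$ to maximize $K^i\|d^i\|^2$ over $t\le i<r$. Then $\|d^i\|^2\le K^{s-i}\|d^s\|^2$ for all such $i$. In particular, $\|d^t\|^2\le K^Q\|d^s\|^2$. Moreover, by Proposition 2.2.a,
$$H_{t+Q}-T(x^{s+1})=T(x^r)-T(x^{s+1})\le\frac L2\sum_{s<i<r}\|d^i\|^2\le\frac{L\|d^s\|^2}{2(K-1)}=\frac\sigma2\|d^s\|^2.\tag{4.2}$$

If $s\notin\mathcal F$, then $T(x^{s+1})\le H_t-\sigma\|d^s\|^2$ by Lemma 4.1. Adding this to (4.2) gives $\frac\sigma2\|d^s\|^2\le H_t-H_{t+Q}$. Hence, whether or not $s\in\mathcal F$,
$$K^{-Q}\|d^t\|^2\le\|d^s\|^2\le\frac2\sigma(H_t-H_{t+Q})+\sum_{i\in\mathcal F,\ t\le i<t+Q}\|d^i\|^2.\tag{4.3}$$

Sum over $t$. The differences telescope, and each $i\in\mathcal F$ occurs at most $Q$ times. By (3.2),
$$\sum_{t=0}^\infty\|d^t\|^2\le QK^Q\Big[\frac2\sigma(H_0-H^*)+D^2\Big].\qquad\square$$

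We can now prove [Pat98a, Thm. 4.1].

**Theorem 4.1** (Convergence of the nonmonotone CA algorithm). *Under Assumption 2.1, every infinite sequence $\{x^t\}$ produced by the algorithm of Table 3.1 has the following properties.*

(a) *It is bounded, and all of its accumulation points belong to $\Omega$.*

(b) *None of its accumulation points is a local maximizer of $T$, even relative to $\operatorname{dom}u$.*

(c) *It converges whenever $\Omega$ is finite.*

**Proof** The sequence is bounded by Lemma 4.1.c, and $\|x^{t+1}-x^t\|\le\|d^t\|\to0$ by Lemma 4.2. Let $x^t\to x^\infty$ along a subsequence $\mathcal T$.

We begin with (b). Since $0<r(t)-t\le Q$, also $x^{r(t)}\to x^\infty$ along $\mathcal T$. The lower semicontinuity of $T$, (4.1) and Lemma 4.1.b give
$$T(x^\infty)\le H^*<T(x^{r(t)})<+\infty,\qquad t\in\mathcal T.$$
This proves (b), and shows that $x^\infty\in\operatorname{dom}u$.

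Along $\mathcal T$ we have $y^t\to x^\infty$. Also $\xi^t\to-\nabla f(x^\infty)$, because $\|\Phi^t(x^t)-\Phi^t(y^t)\|\le M_\Phi\|d^t\|$. For any $z\in\Re^n$, take the lower limit in $u(z)\ge u(y^t)+(\xi^t)^{\mathrm T}(z-y^t)$ to obtain
$$u(z)\ge u(x^\infty)-\nabla f(x^\infty)^{\mathrm T}(z-x^\infty).$$
Thus $-\nabla f(x^\infty)\in\partial u(x^\infty)$, which proves (a).

Part (c) follows by a classical argument (cf. [OrR70, Thm. 14.1.5]). Let $p^t$ be a point of the finite set $\Omega$ nearest to $x^t$. By (a), $x^t-p^t\to0$, and therefore $p^{t+1}-p^t\to0$. As $\Omega$ is finite, $p^t$ is eventually constant, and $\{x^t\}$ converges to that point. □

The theorem remains true if the discarded points are inserted in the sequence in the order of their computation. There is at most one reset to each index $\ell$. It discards at most $N$ points, all within $N\Delta$ of $x^\ell$, where $\Delta$ is the threshold at the first discarded step. If infinitely many points are discarded, these thresholds tend to zero. Boundedness, the set of accumulation points and convergence are therefore unaffected.

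## 5 The case of differentiable optimization

Let $u$ be the indicator function of a nonempty closed convex set $X$, so that [NDP] becomes

[CDP]
$$\min_{x\in X}f(x).$$

For this problem, [Pat98a, Sec. 5] replaces $q_t$ in (2.2) by $\tilde q_t=-\nabla f(x^t)^{\mathrm T}d^t$. We have used only two properties of $q_t$: the bound $q_t\ge m_\Phi\|d^t\|^2$ and inequality (2.3). Here $\xi^t$ is normal to $X$ at $y^t$, so $\tilde q_t-q_t=(\xi^t)^{\mathrm T}d^t\ge0$, and the first property holds for $\tilde q_t$. The second follows directly from (2.1). Lemma 4.2 and Theorem 4.1 thus hold for this variant, again under Assumption 2.1.

## 6 Extensions and further research

The proof uses only $0<l_t\le1$ for the free steps. It therefore covers the damped default steps of [Pat98a, Sec. 6], without a positive lower bound on the damping factors. Likewise, the thresholds $\Delta_0\gamma^k$ may be replaced by any summable positive sequence, with $D$ equal to its sum.

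Lemma 4.2 gives $\min_{t<k}\|d^t\|=O(k^{-1/2})$. The constant obtained in this way is exponential in $Q$, and we have not tried to optimize it.

The Lipschitz continuity of $\nabla f$, which is also assumed in [Pat98a], enters Lemma 4.2 through Proposition 2.2. The classical induction also applies to some objectives that are merely uniformly continuous, and our argument does not replace it there. It would be of interest to find out whether the choice of a single weighted step also shortens the analysis for locally Lipschitz gradients and unbounded level sets, as studied in [JiW27].

## References

[AzB23] B. Azmi and M. Bernreuther, *On the nonmonotone linesearch for a class of infinite-dimensional nonsmooth problems*, arXiv:2303.01878, 2023.

[Dai02] Y. H. Dai, *On the nonmonotone line search*, Journal of Optimization Theory and Applications, 112 (2002), pp. 315–330.

[GLL86] L. Grippo, F. Lampariello, and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM Journal on Numerical Analysis, 23 (1986), pp. 707–716.

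[GLL91] L. Grippo, F. Lampariello, and S. Lucidi, *A class of nonmonotone stabilization methods in unconstrained optimization*, Numerische Mathematik, 59 (1991), pp. 779–805.

[JiW27] X. Jia and K. Wang, *Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka–Łojasiewicz property*, arXiv:2612.50481, January 2027.

[KaM22] C. Kanzow and P. Mehlitz, *Convergence properties of monotone and nonmonotone proximal gradient methods revisited*, Journal of Optimization Theory and Applications, 195 (2022), pp. 624–646.

[LMS26] P. Liu, B. Mordukhovich, and H. Shen, *Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization*, arXiv:2612.26320, 2026.

[OrR70] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, NY, 1970.

[Pat98a] M. Patriksson, *Cost approximation algorithms with nonmonotone line searches for a general class of nonlinear programs*, Optimization, 44 (1998), pp. 199–217. Statement numbers refer to the manuscript of October 17, 1996.

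[Pat98b] M. Patriksson, *Cost approximation: A unified framework of descent algorithms for nonlinear programs*, SIAM Journal on Optimization, 8 (1998), pp. 561–582.

[QTPQ25] Y. Qian, T. Tao, S. Pan, and H. Qi, *GLL-type nonmonotone descent methods revisited under Kurdyka–Łojasiewicz property*, arXiv:2504.11385, 2025.
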